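# The transcript threshold of a quantum combinatorial game

Claude

*Autonomous unpublished manuscript*

### How much must you write down?

**Abstract.** A quantum combinatorial game is a game such as Nim or tic-tac-toe in which the position is a superposition known to both players and the moves are unitaries. Scholten, Westerbaan and Samardjiska proved that perfect classical play withstands a quantum opponent when the position contains a transcript of all moves. We determine how much of this transcript is needed.

We replace it by a scratch pad for each player, and require moves to be legal on every component of the superposition. Every classical guarantee in a finite game $G$ (with a move counter) then has a threshold. With that many pad bits, classical moves preserve the guarantee. With $3\log_2|G|+j$ bits fewer, a quantum opponent whose pad holds one move pushes the success probability down to $2^{-j}$. The term $3\log_2|G|$ is optimal up to a constant factor. In Nim with two heaps of $n$ tokens the threshold is $n\log_2 3-O(1)$ bits, while a quantum player wins with a pad of three qubits. Finally, we give a game for which the original theorem fails in every bisimilar encoding with fewer positions than the full transcript.

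## 1 Introduction

In most board games, different orders of moves can lead to the same position. On a wooden board this is harmless. On a quantum computer it is an obstacle, because a unitary cannot send two basis states to the same one. Scholten, Westerbaan and Samardjiska [SWS26] remove the obstacle by adding the list of all past moves to the position. They then prove that whatever a player can guarantee classically, she can still guarantee with classical moves against a quantum opponent.

The transcript can be exponentially longer than the board. Two Nim heaps of $n$ tokens fit in $O(\log n)$ qubits, but their transcript needs $\Omega(n)$. Since the games are meant to be played on an actual machine, three questions arise:

1. How much must a classical player record to keep her guarantee?
2. If she records less, does she run a small risk, or does she lose almost surely?
3. Can a better encoding of the game, or the use of quantum moves, avoid the cost?

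We answer these questions. Our attacks use only *completely valid* moves, which obey the rules on each component separately. This is the restriction that [SWS26, Remark 25] proposes as protection against flaw amplification.

**Related Work.** The closest work is [SWS26]. It observes that the usual tic-tac-toe strategy is not injective, and its Remark 16 discusses a four-position game in which two components are forced to collide. It gives no lower bound on the space needed. Quantum advantages in games are known when moves are hidden [Mey99], and under the rules of Dorbec and Mhalla [DM17, BFT20], where a move cannot depend on the component it acts on. Neither feature is present here.

Keeping a history to obtain reversibility goes back to Bennett [Ben73]. His method for shortening it [Ben89] reruns earlier steps, which an opponent need not allow. Reversible and quantum one-way automata can be exponentially larger than deterministic ones [AF98, Nay99], and the doubling argument in our Theorem 13 is of that kind. Faist et al. [FDOR15] show that the work cost of a given deterministic map is governed by its largest number of preimages. Our loads are a multi-round, adversarial relative of that quantity.

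Thompson et al. [TRG+25] find an energetic quantum advantage in executing a prescribed strategy. Ng et al. [NLGT26] find a memory advantage, with an all-or-nothing classical threshold, for a family of online classification tasks. In our setting the game is arbitrary and the strategy is not prescribed. The player may choose among all winning moves after seeing the amplitudes, and the lower bound has to defeat every such choice.

**Our contribution.** Our main result (Theorem 7) attaches an integer $\kappa$ to every finite game $G$ and every target that a player can guarantee. Suppose that she makes classical moves and has a pad with $K$ values, and that her quantum opponent's pad can hold one move. Then she keeps her guarantee exactly when $K\ge\kappa$, and she can be held to a success probability of $|G|^3K/\kappa$. The factor $|G|^3$ cannot be replaced by $o(|G|^{1/6})$ (Proposition 12). A player with quantum moves never needs room for more than one move (Corollary 5).

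For Nim with two heaps of $n$ tokens we find the exact value. The second player wins classically. Against a quantum opponent with a three-qubit pad, her best winning probability with classical moves is $\min\{1,K/(2\cdot3^{n-1})\}$ (Theorem 14). In tic-tac-toe without pads, a quantum first player beats every classical opponent with probability at least $3/4$ (Proposition 15).

Pads are only one way of encoding a game. Theorem 13 treats all of them: for a game with three cards, no bisimilar game that satisfies the conclusion of [SWS26, Theorem 21] has even one position fewer than the transcribed game.

**Organization of the paper.** Section 2 defines games with pads. Section 3 establishes the threshold and the lower bound for arbitrary encodings. Section 4 treats Nim and tic-tac-toe, and Section 5 lists open problems. Proofs omitted from the text are in the appendices.

## 2 Formal approach to games with a scratch pad

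The players are $X$ and $O$. We write $[K]=\{0,\dots,K-1\}$.

**Definition 1.** A **layered game** is a finite set of positions $G=G_0\sqcup\dots\sqcup G_N$, with $N\ge1$ and $G_0=\{0\}$, together with moves $g\to h$ from each layer to the next. We call $g$ a **parent** of $h$ and $h$ a **child** of $g$. Every position is reachable from $0$. Player $X$ moves from the even layers and $O$ from the odd ones. The positions in $G_N$ are **finished** and carry an outcome in a set $\Omega$; every other position has a child. We write $d$ for the largest number of parents of a position.

Any finite combinatorial game becomes layered if we add a move counter and let the players skip once the outcome is decided.

For a target $\mathcal T\subseteq\Omega$, let $\Sigma_{\mathcal T}$ be the set of positions from which the player to move can force an outcome in $\mathcal T$. Let $\Pi_{\mathcal T}$ be the set from which the other player can. The complement of $\Pi_{\mathcal T}$ is $\Sigma_{\Omega\setminus\mathcal T}$ [SWS26, Theorem 5].

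**Definition 2 ([SWS26]).** In quantum play the state is a unit vector $|\varphi\rangle=\sum_g\alpha_g|g\rangle$, initially $|0\rangle$. Its **components** are the $g$ with $\alpha_g\neq0$, and they form the set $\operatorname{Supp}|\varphi\rangle$. The players alternately apply unitaries, and the position is measured at the end. A unitary $U$ is

1. **valid** if every component of $U|\varphi\rangle$ is a child of some component of $|\varphi\rangle$;
2. **completely valid** if, for every component $g$, the vector $U|g\rangle$ is a superposition of children of $g$;
3. **classical** if, for every component $g$, we have $U|g\rangle=|h\rangle$ for some position $h$.

In a **partially quantum variant**, moves must be classical except at the states in some fixed set $P$.

Isometries extend to unitaries, so a move need only be specified on the span of the components. A completely valid classical move amounts to an injection that sends each component to one of its children.

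The theorem we examine [SWS26, Theorem 21] concerns injective games of fixed length, such as transcribed games. It asserts, for every partially quantum variant, every reachable state and every target, that

$$\operatorname{Supp}|\varphi\rangle\subseteq\Sigma_{\mathcal T}\ \Longrightarrow\ \text{the player to move can force an outcome in }\mathcal T\text{ with certainty,}\tag{$*$}$$

together with the analogous statement for $\Pi_{\mathcal T}$.

Now fix a target $\mathcal T$ and a player who can force it from the start of $G$. We call her the **defender** and her opponent the **attacker**. A finished position is **bad** if its outcome is not in $\mathcal T$.

**Definition 3.** The **padded variant** $G[K,K']$ is played on triples $(g,a,b)\in G\times[K]\times[K']$, starting from $(0,0,0)$.

1. The defender may move to $(h,a',b)$ for any child $h$ of $g$ and any $a'$.
2. The attacker may move to $(h,a,b')$ for any child $h$ of $g$ and any $b'$.
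3. The player to move may instead **resign**. This starts a chain of forced moves down to layer $N$. Each unfinished triple has its own chain.

A component is **live** if nobody has resigned in it. The defender **succeeds** if the measurement yields a live position that is not bad, or a resignation by the attacker. Unless stated otherwise, all moves of both players must be completely valid.

Resignation ensures that a classical move always exists. It lets a defender who runs out of room give up some components and keep the rest. The padded variant has at most $(N+1)|G|KK'$ positions, so it fits in $\log_2K+\log_2K'+O(\log|G|)$ qubits.

As in [SWS26], both players know the state, and their deliberation is free. We count only the qubits on which the moves act.

### 2.1 Basic theory of quantum moves

Quantum moves can clean a pad by interference. We state this for the attacker; the same holds for the defender with the pads exchanged.

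**Lemma 4 (Transport).** *Let $K'\ge d$, let the attacker be to move, and let his pad read $0$ in every live component. Write $p(g,a)$ for the probability of $(g,a,0)$. Let numbers $\pi(g,a,h)\ge0$ be given for the moves $g\to h$, with $\sum_h\pi(g,a,h)=p(g,a)$. Then he has a completely valid move after which his pad again reads $0$ and $(h,a,0)$ has probability $\sum_g\pi(g,a,h)$.*

*Proof.* For each $h$, choose an injection $\nu_h$ from the parents of $h$ to $[d]$. On the live components put

$$V|g,a,0\rangle=\sum_h\sqrt{\pi(g,a,h)/p(g,a)}\;|h,a,\nu_h(g)\rangle .$$

These are unit vectors with disjoint supports, so $V$ is an isometry. After $V$, the part of the state over $(h,a)$ is a vector in $\mathbb C^{K'}$ of squared norm $\sum_g\pi(g,a,h)$. Apply a unitary to the pad, controlled by $(h,a)$, that turns this vector into a multiple of $|0\rangle$. The composite still sends each $(g,a,0)$ to a superposition of its children. Resigned components, here and below, simply advance along their chains. ∎

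**Corollary 5.** *If $K\ge d$, a defender with completely valid quantum moves succeeds with certainty, for every $K'$ and even against all valid moves.*

*Proof.* She uses Lemma 4 to send all probability along a classical strategy that forces $\mathcal T$. The attacker's valid moves leave her pad at $0$ and cannot take a live component out of her winning region. ∎

## 3 The transcript threshold

A classical defender must keep components apart when her own moves merge positions. When the attacker's moves merge positions, keeping them apart is his problem. The next definition records this asymmetry. Think of $x(g)$ as the number of her pad values in use at $g$.

**Definition 6.** A **load** consists of reals $x(g)\ge0$ for the positions and $f(g,h)\ge0$ for the defender's moves, such that

- (L1) $x(g)\le x(h)$ for every move $g\to h$ of the attacker;
- (L2) $x(g)\le\sum_hf(g,h)$ for every unfinished position $g$ of the defender;
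- (L3) $\sum_gf(g,h)\le x(h)$ for every position $h$;
- (L4) $x(g)=0$ for every bad $g$.

The **threshold** $\kappa$ is the least value of $\max_gx(g)$ over integer loads with $x(0)\ge1$.

Counting the partial plays that follow a fixed strategy forcing $\mathcal T$ gives such a load, so $\kappa\le|G|^N$.

**Theorem 7.** *Let $G$ be a layered game in which the defender can force $\mathcal T$. Restrict her to completely valid classical moves in $G[K,K']$.*

1. *If $K\ge\kappa$, she can succeed with certainty, for every $K'$ and even against all valid moves.*
2. *If $K<\kappa$ and $K'\ge d$, the attacker can make her fail with positive probability, using completely valid moves.*
3. *If $K'\ge d$, the attacker has a strategy of completely valid moves against which, however she plays,*
$$\Pr[\text{success}]\ \le\ (N+1)\,d\,|G|\cdot\frac K\kappa\ \le\ |G|^3\,\frac K\kappa .$$

### 3.1 A classical player with enough room

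*Proof (of parts 1 and 2).* For part 1, take an integer load with $x(0)\ge1$ and $\max x\le K$. The defender never resigns, and she maintains $a<x(g)$ in every live component $(g,a,b)$. Valid moves of the attacker preserve this, by (L1).

On her own turn, (L2) lets her assign the pairs $(g,a)$ with $a<x(g)$ to children $h$, with at most $f(g,h)$ pairs going from $g$ to $h$. By (L3), at most $x(h)$ pairs arrive at $h$, so she can give them distinct pad values below $x(h)$. As $b$ is unchanged, this move is injective. By (L4), no final component is bad.

For part 2, the attacker uses Lemma 4 to spread every live component over all children. Suppose that she still succeeds with certainty. Then she never resigns, and no bad component occurs. Let $x(g)$ be the number of $a$ for which $(g,a,0)$ occurs as a component, and let $f(g,h)$ be the number of these that she sends to $h$. This is an integer load with $x(0)=1$ and $\max x\le K$. Hence $K\ge\kappa$. ∎

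### 3.2 Playing against a forgetful opponent

The failure probability in part 2 may be exponentially small. For part 3 the attacker must choose his amplitudes so that no component is worth much to the defender. He obtains them from the dual of Definition 6.

**Definition 8.** Let $R\subseteq G$ contain no bad position, and let $r\in R$. A **weighting** for $(R,r)$ consists of reals $y(g)\ge s(g)\ge0$ for $g\in R$, and $z(g,h)\ge0$ for the attacker's moves $g\to h$ with $g\in R$, such that

- (W1) $y(r)\ge1$, and $s(g)=y(g)$ for every finished $g\in R$;
- (W2) $y(g)-s(g)=\sum_hz(g,h)$ for every unfinished position $g\in R$ of the attacker;
- (W3) $\sum_{g\in R}z(g,h)\le y(h)$ for every $h\in R$;
- (W4) $y(g)-s(g)\le y(h)$ for every move $g\to h$ of the defender with $g,h\in R$.

Its **cost** is $\sum_{g\in R}s(g)$.

**Lemma 9.** *Let $R$ and $r$ be as above and let $\theta>0$. Exactly one of the following exists: a weighting for $(R,r)$ of cost at most $1/\theta$, or a load with $x=0$ outside $R$, $x(r)\ge1$ and $\max x<\theta$.*

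*Proof.* See Appendix A. ∎

A single weighting need not certify $\kappa$, because a fractional load can thin a component out to far less than one pad value. We therefore use a sequence of weightings, each of which may rely on the earlier ones.

**Lemma 10.** *Let $\theta=\kappa/(d|G|)$. There are distinct positions $r_1,\dots,r_m$, none of them bad and with $r_m=0$, such that each pair $(R_i,r_i)$ has a weighting of cost at most $1/\theta$. Here $R_i$ is $G$ without the bad positions and without $r_1,\dots,r_{i-1}$.*

*Proof.* Choose the $r_i$ greedily until $0$ has been chosen. Suppose that the process gets stuck at a set $R$ containing $0$. By Lemma 9, every $r\in R$ has a load $(x_r,f_r)$ with $x_r=0$ outside $R$, $x_r(r)\ge1$ and $\max x_r<\theta$.

Set $x_r$ to zero on all layers before that of $r$, and set $f_r$ to zero on the moves leaving those layers. The result is still a load, and (L3) now holds at $r$ with slack at least $1$. Therefore $(x,f)=d\sum_{r\in R}(x_r,f_r)$ is a load with $\max x<d|G|\theta=\kappa$ and

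$$\sum_gf(g,h)+d\le x(h)\qquad(h\in R).\tag{1}$$

Round $x$ down and $f$ up. This preserves (L1), (L2) and (L4). A position $h\in R$ has at most $d$ parents, so by (1) the integer $\sum_g\lceil f(g,h)\rceil$ is at most $x(h)$, and hence at most $\lfloor x(h)\rfloor$. For $h\notin R$ all $f(g,h)$ are zero. So (L3) is preserved too. Finally, (1) gives $\lfloor x(0)\rfloor\ge d\ge1$. This integer load contradicts the definition of $\kappa$. ∎

*Proof (of Theorem 7, part 3).* Let $(y_i,s_i,z_i)$ be the weightings of Lemma 10. The attacker makes all his moves through Lemma 4, so his pad stays at $0$ and he never resigns.

As private bookkeeping, he divides the probability of each live component $(g,a,0)$ into portions $q_i(g,a)$ of colours $i=1,\dots,m$, and a portion that is *written off*. At the start, all probability lies at $r_m=0$ and is given colour $m$. At each time $t=0,\dots,N$ the following steps take place.

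- **Recolouring.** Suppose that probability of colour $i$ has arrived at a position $g\notin R_i$ that is not bad. Then $g=r_j$ for some $j<i$, and this probability is given colour $j$.
- **Writing off.** For every $i$, every $g\in R_i$ and every $a$, the amount $q_i(g,a)\,s_i(g)/y_i(g)$ is written off. Here and below, $q_i$ denotes the value just after recolouring.
- **Moving** (if $t<N$). On his turn, the attacker sends the amount $q_i(g,a)\,z_i(g,h)/y_i(g)$ of colour $i$ from $(g,a)$ to $(h,a)$. By (W2) this is all that remains of that colour. He sends written-off probability along arbitrary moves of $G$. On the defender's turn, each component carries its portions with it.

Colour $i$ is given out only at $r_i$, and hence only at one time. Let $M_i$ be the total amount given out. The positions $r_i$ are distinct and each layer holds probability at most $1$, so

$$\sum_iM_i\le N+1.\tag{2}$$

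We claim that

$$q_i(g,a)\le M_i\,y_i(g)\qquad(g\in R_i).\tag{3}$$

In particular, there is no probability of colour $i$ where $y_i$ vanishes, and the quotients above are read as $0$ there.

When colour $i$ is given out, (3) holds because $y_i(r_i)\ge1$. Assume (3) at some later or equal time, and let $h\in R_i$ lie in the next layer. If the attacker moves, then by (W3)

$$q_i(h,a)=\sum_{g\in R_i}q_i(g,a)\frac{z_i(g,h)}{y_i(g)}\le M_i\sum_{g\in R_i}z_i(g,h)\le M_i\,y_i(h).$$

If the defender moves, then $(h,a',0)$ is the image of at most one component $(g,a,0)$, and $g\to h$. If that component carries colour $i$, then $g\in R_i$, and by (W4)

$$q_i(h,a')\le M_i\bigl(y_i(g)-s_i(g)\bigr)\le M_i\,y_i(h).$$

This proves (3).

There are $K$ values of $a$. By (3) and (2), the total amount ever written off is therefore at most

$$\sum_iM_i\,K\sum_{g\in R_i}s_i(g)\ \le\ \frac{(N+1)K}{\theta}\ =\ (N+1)\,d\,|G|\cdot\frac K\kappa .$$

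After the last recolouring, any probability of colour $i$ that is not at a bad position lies at a finished position of $R_i$. By (W1) it is written off in full. So the success probability is at most the total written off. Lastly, $N+1\le|G|$ and $d\le|G|$. ∎

*Remark 11.* The greedy process of Lemma 10 can be run with any $\theta$ by solving linear programs. If it gets stuck, the proof shows that $\kappa<d|G|\theta$. If it reaches $0$, then $\kappa\ge\theta$: apply Lemma 9 to an optimal integer load and the first $r_i$ in its support. Trying $\theta=1,2,4,\dots$ thus approximates $\kappa$ within a factor $2d|G|$, in time polynomial in $|G|$.

Theorem 7 places the drop from certain success to almost certain failure within a window of $O(\log|G|)$ bits. In general the window is that wide.

**Proposition 12.** *For every $k\ge3$ there is a layered game with $\kappa\ge k^k\ge|G|^{1/6}$ in which a classical defender with $K=1$ succeeds with probability at least $1-1/k$, for every $K'$ and against all completely valid moves.*

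*Proof.* See Appendix A. ∎

### 3.3 Other encodings

In [SWS26] a game may be replaced by any *bisimilar* one before it is quantized. Two games are bisimilar if some relation between their positions relates the starting positions and has the following property. Related positions are either both finished with the same outcome, or both unfinished with every child of either one related to a child of the other. Related positions lie in the same sets $\Sigma_{\mathcal T}$ and $\Pi_{\mathcal T}$ [SWS26, Proposition 12].

A bisimilar game may store information in any way, and may let one player erase what the other wrote. The following game shows that this freedom does not help in general.

The **card game** $C_N$, for even $N$, uses three cards, which are also its outcomes. One card starts on the table. Player $X$ moves by adding one of the two absent cards, and $O$ moves by removing one of the two present cards. The outcome is the card left after $N$ moves. The game has at most $3(N+1)$ positions, while its transcribed variant has $2^{N+1}-1$.

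**Theorem 13.** *Let $H$ be a finite combinatorial game bisimilar to $C_N$. Suppose that $(*)$ holds for all partially quantum variants of $H$, all reachable states and all targets, where the variants are defined either with valid moves or with completely valid moves. Then $H$ has at least $2^{N+1}-1$ positions.*

*Proof.* See Appendix B. ∎

## 4 Applications: Nim and tic-tac-toe

In Nim, a move takes any positive number of tokens from one heap, and whoever takes the last token wins. We start from two heaps of $n\ge1$ tokens and set $N=2n$. The second player, $O$, wins by always making the heaps equal again. She is the defender.

Let $c(u)$ be the number of plays from heaps $(u,u)$ in which she follows this strategy. Then $c(0)=1$ and

$$c(u)=2\sum_{v<u}c(v)=2\cdot3^{u-1}\qquad(u\ge1).$$

**Theorem 14.** *Consider the padded variant of Nim on heaps $(n,n)$, with completely valid moves.*

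1. *If $K'\ge5$, a quantum $X$ can hold every classical $O$ to a winning probability of at most $K/c(n)$.*
2. *For every $K'$, a classical $O$ can win with probability at least $\min\{1,K/c(n)\}$.*
3. *If $K\ge5$, a quantum $O$ wins with certainty, for every $K'$.*

*In particular, $\kappa=2\cdot3^{n-1}$.*

*Proof.* See Appendix C. ∎

So a classical player needs one pad value for every transcript that her strategy can produce. Now give both players three qubits. Then $O$ wins with certainty if both play classically, and also if both play quantumly. If only $X$ plays quantumly, he wins with probability at least $1-4/3^{n-1}$.

The effect is already visible on a $3\times3$ board.

**Proposition 15.** *In tic-tac-toe with $K=K'=1$ and completely valid moves, a quantum $X$ beats every classical $O$ with probability at least $3/4$.*

*Proof.* Number the cells $1,\dots,9$ row by row, and write $(A;B)$ for the position in which $X$ holds the cells $A$ and $O$ holds $B$. Player $X$ opens at $5$. If $O$ takes an edge, say $2$, he wins classically by playing $1$ and, after the forced reply $9$, playing $7$. So assume by symmetry that she takes $1$. He moves to

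$$\tfrac12|25;1\rangle+\tfrac12|35;1\rangle+\tfrac1{\sqrt2}|45;1\rangle .$$

Each of these moves, and each of his moves below, threatens to complete a line. In none of the resulting positions can $O$ win in one move. Wherever she fails to block, he completes the line. Wherever she blocks, he continues with

$$|25;18\rangle\mapsto|245;18\rangle,\qquad|35;17\rangle\mapsto|345;17\rangle,\qquad|45;16\rangle\mapsto\tfrac1{\sqrt2}\bigl(|245;16\rangle+|345;16\rangle\bigr).$$

Each resulting component has probability $1/4$. Her next blocks lead to $(245;168)$ or $(345;167)$, from which he moves to $(2345;168)$ and $(2345;167)$ respectively. In both, the only block leads to $(2345;1678)$. Her moves are injective, so at most one of the four components arrives there. Every other component is won by $X$.

His moves are isometries, because they send distinct components to disjoint sets of positions. Indeed, components with the same $X$-cells have different $O$-cells. Components with different $X$-cells acquire the same $X$-cells only in the positions listed, and there the $O$-cells differ. ∎

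## 5 Conclusion and outlook

The protection that perfect classical play offers against a quantum opponent depends on space. Under completely valid moves it requires $\log_2\kappa$ pad bits, and it all but disappears $O(\log|G|)$ bits below that. This cost can be exponential in the size of the board, and in general no re-encoding removes it. A quantum player needs room for one move only. Limited space thus yields a quantum advantage even with perfect information and without flaw amplification.

Several questions remain. We do not know how $\kappa$ grows for Hex. We have not determined the threshold when the classical defender may use moves that are valid but not completely valid. We have also counted qubits and not gates, and it is open whether the attack of Theorem 7 can be carried out with circuits of size polynomial in $|G|$ and $\log K$.

## A Omitted proofs (The threshold)

*Proof (of Lemma 9).* Maximize $x(r)$ over the loads with $x\le1$ on $R$ and $x=0$ outside $R$. We may take $f$ to vanish on moves with an endpoint outside $R$. This linear program is feasible and bounded; let $\mu$ be its optimum. By scaling, the load in the statement exists if and only if $\mu>1/\theta$. It remains to show that $\mu$ is the least cost of a weighting.

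Attach nonnegative multipliers $s(g)$ to $x(g)\le1$, $z(g,h)$ to (L1), $u(g)$ to (L2) and $v(g)$ to (L3), in each case for $g\in R$. Absent multipliers are read as zero. The dual program minimizes $\sum_gs(g)$ subject to

$$s(g)+\sum_hz(g,h)+u(g)\ \ge\ \delta_{g,r}+\sum_{e\in R}z(e,g)+v(g)\qquad(g\in R),\tag{4}$$

and to $v(h)\ge u(g)$ for the defender's moves $g\to h$ inside $R$. By strong duality its optimum is $\mu$.

Given a dual solution, let $y(g)$ be the left side of (4). Then (W1)–(W3) are immediate, and (W4) reads $y(g)-s(g)=u(g)\le v(h)\le y(h)$. So there is a weighting of cost $\mu$.

Conversely, take a weighting. Set $y(g)$, $s(g)$ and $z(g,\cdot)$ to zero for all $g$ in layers before that of $r$. It remains a weighting, and its cost does not grow. Put $u=y-s$ at the defender's unfinished positions. Put $v=y$ on the layers after that of $r$ which the defender moves into, and $v=0$ elsewhere. This is a dual solution, so the cost is at least $\mu$. ∎

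*Proof (of Proposition 12).* Let $m=k^3$. The board holds a word $w$ over $[m]$, initially empty, and a set $B$ of banned letters. The attacker is $X$. In each of $k$ rounds he replaces $B$ by any $k$-element subset of $[m]$, and the defender then appends to $w$ a letter outside $B$. Afterwards he erases $B$, and she erases $w$. This leads to the only finished position $F$, whose outcome is in $\mathcal T$. The number of positions is at most

$$2+m^k+3m^k\binom mk\le m^{2k}=k^{6k}.$$

Take an integer load with $x(0)\ge1$. Call a word *loaded* if $x\ge1$ at all positions with that word in which the defender is to move. By (L1) the empty word is loaded.

Let $w$ be loaded and shorter than $k$. For each $B$, conditions (L2) and (L3) give a letter $j\notin B$ such that $x\ge1$ after she appends $j$. By (L1), $wj$ is then loaded. So the letters $j$ with $wj$ loaded are not contained in any $k$-element set, and there are at least $k+1$ of them. Hence at least $(k+1)^k$ words of length $k$ are loaded. By (L2) and (L3), $x(F)\ge(k+1)^k$, and so $\kappa\ge k^k$.

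With $K=1$ the defender keeps the same word in all live components. In each round, by averaging, some letter is banned only on live components of total probability at most $k/m$. She resigns on those and appends that letter on the others. Since the word is common to all live components, these moves and her final move are injective. Completely valid moves do not change the probability of a resigned component. So she fails with probability at most $k\cdot k/m=1/k$. ∎

## B Omitted proofs (Other encodings)

*Proof (of Theorem 13).* In $C_N$, player $O$ can keep a card on the table once it is there, and $X$ can keep a card off the table once it is absent. So $O$ can force $\{i\}$ exactly when card $i$ is present, and $X$ can force $\Omega\setminus\{i\}$ exactly when it is absent.

For $t\le N$, let $H_t$ be the set of positions of $H$ reached by exactly $t$ moves. Each $h\in H_t$ is related to a position in layer $t$ of $C_N$. The sets $H_t$ are disjoint, because every play from $h$ first becomes finished after $N-t$ moves. By the previous paragraph, $h$ determines the set $S(h)$ of cards on the table in the related position.

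**Claim.** Let $t<N$, and let $|\varphi\rangle$ be reachable by quantum moves, with $\operatorname{Supp}|\varphi\rangle\subseteq H_t\cap\Sigma_{\mathcal T}$. Then there is an injection $\iota\colon\operatorname{Supp}|\varphi\rangle\to H_{t+1}\cap\Pi_{\mathcal T}$. If the variants use completely valid moves, then $\iota(h)$ is a child of $h$.

*Valid moves.* Take the variant in which moves must be classical only at $|\varphi\rangle$. By $(*)$, the player to move has a classical move after which she can force $\mathcal T$. It defines an injection $\iota$ into $H_{t+1}$. Suppose that some $\iota(h)$ lies outside $\Pi_{\mathcal T}$, and thus in $\Sigma_{\Omega\setminus\mathcal T}$. If $t+1=N$, she misses $\mathcal T$ with positive probability. Otherwise her opponent, on each of his turns, sends the whole state to a single child in $\Pi_{\Omega\setminus\mathcal T}$, as in [SWS26, Lemma 24]. The outcome then lies outside $\mathcal T$. Both cases are contradictions.

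*Completely valid moves.* Take the variant in which moves must be classical from time $t$ on, and obtain $\iota$ from $(*)$ as before. Suppose again that some $\iota(h)$ lies in $\Sigma_{\Omega\setminus\mathcal T}$. We show that the opponent can retain a component from which he forces $\Omega\setminus\mathcal T$ classically.

On his turn, let $e$ be such a component and $e'\in\Pi_{\Omega\setminus\mathcal T}$ a child of it. He has some classical move, by $(*)$ with target $\Omega$. If its image does not contain $e'$, he redirects $e$ to $e'$, which keeps the move injective. Her reply sends $e'$ to a child of $e'$, which lies in $\Sigma_{\Omega\setminus\mathcal T}$. So she misses $\mathcal T$ with positive probability, a contradiction. This proves the claim.

We now construct sets $B_t\subseteq H_t$ of size $2^t$ such that every unit vector with nonnegative amplitudes supported in $B_t$ is reachable by quantum moves. Start with $B_0=\{0\}$.

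Given $B_t$ with $t<N$, put $\mathcal T_i=\{i\}$ if $O$ is to move, and $\mathcal T_i=\Omega\setminus\{i\}$ if $X$ is. Each $h\in B_t$ lies in $\Sigma_{\mathcal T_i}$ for exactly two cards $i$. Apply the claim to the uniform superposition over each nonempty set $B_t\cap\Sigma_{\mathcal T_i}$, obtaining injections $\iota_i$. Every $e\in H_{t+1}\cap\Pi_{\mathcal T_i}$ has $S(e)=\mathcal T_i$, so the images of the $\iota_i$ are disjoint. Their union $B_{t+1}$ therefore has $2|B_t|$ elements.

With valid moves, every state supported in $H_{t+1}$ is reachable through the uniform superpositions over $H_1,\dots,H_t$. With completely valid moves, $B_{t+1}$ is partitioned into pairs of children, one pair for each $h\in B_t$. To reach a given state, first give each $h$ the total probability of its pair, and then split $h$ over that pair.

Thus $|H|\ge\sum_{t=0}^N2^t=2^{N+1}-1$. ∎

## C Omitted theory and proofs (Nim)

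We suppress the move counter. Write $F_X$ or $F_O$ for the empty board, according to who took the last token. The following lemma replaces Lemma 4 and needs only five pad values.

**Lemma 16.** *Let $P$ be the player to move, with a pad of at least five values that reads $0$. Fix $v\ge0$ and a value of the other pad. Let $V$ be the span of the positions $(u,v)$ and $(v,u)$ with $u>v$ in the current layer, together with $F_P$ if $v=0$. If $v=0$, read $(v,v)$ as $F_P$. For every $\alpha\in V$ there is an isometry on $V$ such that:*

1. *each position is sent to a superposition of its children;*
2. *$\alpha$ is sent to a multiple of $(v,v)$ with $P$'s pad at $0$;*
3. *the range involves only $(v,v)$, and positions $(u,v)$ and $(v,u)$ with $u>v$ and $P$'s pad at $1$.*

*Proof.* For $j>v$, let $E_j$ consist of the vectors in $V$ that are supported on $\{(u,v):u\ge j\}$ and orthogonal to $\alpha$. Then $E_{n+1}=0$, and $E_{j+1}$ has codimension at most one in $E_j$. For each $j\ge v+2$, map the orthogonal complement of $E_{j+1}$ in $E_j$ isometrically into the line of $(j-1,v)$ with pad $1$. Define $E'_j$, and the map on $E'_{v+2}$, in the same way with the heaps exchanged.

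The orthogonal complement of $E_{v+2}\oplus E'_{v+2}$ in $V$ contains $\alpha$ and has dimension at most $2+2+1$. Map it isometrically to $(v,v)$ with five pad values, sending $\alpha$ to pad $0$.

Items 2 and 3 are clear. For item 1, the position $(u,v)$ is orthogonal to $E_j$ for $j>u$ and to every $E'_j$. So its image involves only positions $(u',v)$ with $v\le u'<u$. The same argument applies to $(v,u)$. Finally, $F_P$ is orthogonal to all $E_j$ and $E'_j$, so it is sent to $F_P$. ∎

By item 3, the isometries for different $v$ and different values of the other pad have orthogonal ranges. They can therefore be combined into one move.

*Proof (of Theorem 14).* Call a position *safe* if $O$ wins from it classically. The safe positions are $F_O$, equal nonempty heaps with $X$ to move, and unequal heaps with $O$ to move. For these put $y(F_O)=1$ and $y(u,v)=c(\min\{u,v\})$. Then $y(g)$ is the number of continuations from $g$ in which $O$ always equalizes.

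*Part 3.* On each turn, $O$ applies Lemma 16, taking for $\alpha$ the projection of the state onto $V$. All live components stay safe, and her pad returns to $0$.

*Part 1.* Player $X$ keeps his pad at $0$. On unequal heaps and on $F_X$ he applies Lemma 16 in the same way, so that this part of the state stays unsafe. On the safe components he leaves both pads unchanged and plays

$$|u,u\rangle\mapsto\sum_{v<u}\sqrt{c(v)/c(u)}\,\bigl(|u,v\rangle+|v,u\rangle\bigr),\qquad|F_O\rangle\mapsto|F_O\rangle .$$

These images are orthonormal. They are orthogonal to the ranges in Lemma 16, where unequal heaps carry pad $1$. So the whole move is completely valid.

We show by induction that every safe component $(g,a,0)$ has probability at most $y(g)/c(n)$. This holds at the start, and the displayed move preserves it. After a classical move by $O$, a safe component is the image of a single component, which is safe and has the same value of $y$. At the end, $O$ wins only on the components $(F_O,a,0)$. There are at most $K$ of them, each of probability at most $1/c(n)$.

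*Part 2.* We may assume $K\le c(n)$. Before each move of $X$, player $O$ maintains the following. Every pad value $a$ in use belongs to a single safe position $g_a$ and has an integer budget $k_a$, with $1\le k_a\le y(g_a)$ and $\sum_ak_a\le K$. Let $p_a$ be the total probability of the live components with pad value $a$, and put

$$\Phi=\Pr[X\text{ has resigned}]+\sum_ap_a\,\frac{k_a}{y(g_a)} .$$

Initially $k_0=K$, so $\Phi=K/c(n)$.

Let $X$ make a completely valid move. Live components with different values of $a$ have disjoint sets of children, and these are disjoint from the children of resigned components. Hence $p_a=\rho_a+\sum_hp_{a,h}$, where $\rho_a$ is the newly resigned probability and $p_{a,h}$ is the probability at the child $h$ of $g_a$.

Draw $k_a$ of the $y(g_a)$ continuations from $g_a$ uniformly without replacement, and let $k_{a,h}\le y(h)$ be the number that begin with $h$. The expectation of $k_{a,h}/y(h)$ is $k_a/y(g_a)$. So $O$ can fix a draw with

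$$\sum_hp_{a,h}\,\frac{k_{a,h}}{y(h)}\ \ge\ (p_a-\rho_a)\,\frac{k_a}{y(g_a)} .$$

She resigns wherever $k_{a,h}=0$. At most $K$ pairs $(a,h)$ remain. She gives each its own new pad value, with budget $k_{a,h}$, and equalizes the heaps (or skips at $F_O$). This move is injective and leaves $y$ unchanged. Since $k_a/y(g_a)\le1$, the quantity $\Phi$ has not decreased.

After the last move every live position is $F_O$ and every budget is $1$. So $\Phi$ equals her winning probability, which is therefore at least $K/c(n)$.

Finally, take $K'\ge\max\{5,d\}$. By parts 1 and 2, a classical $O$ can win with certainty exactly when $K\ge c(n)$. By Theorem 7, $\kappa=c(n)$. ∎
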